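# Fixed-Rank Tensor Completion via Capped Frobenius Norm: A Quasi-Polynomial Approximation Scheme for Arbitrary Data on Dense Random Masks

Claude

*Autonomous unpublished manuscript*

***Abstract*— The capped Frobenius norm lets a single tensor completion (TC) model handle both Gaussian noise and outliers. Its existing solver is only guaranteed to approach a critical point, and global guarantees for TC normally assume incoherent factors and well-behaved noise. This article shows that random sampling alone makes the global optimum approximable. Fix the order, the tensor ring rank, and $\varepsilon>0$, and observe each entry independently with probability $p$. With high probability, one deterministic algorithm then attains $1+\varepsilon$ times the global infimum, up to an exponentially small additive term, for every data tensor and every cap. The data may be chosen after the mask. The running time is $\exp(p^{-1}\,\mathrm{polylog})$ in the input size, which is quasi-polynomial for constant $p$. The result includes least-squares matrix completion, where it also appears to be new. Under the randomized exponential time hypothesis, $p^{-1}$ cannot be replaced by $p^{-1+\delta}$, already at rank one with side length $I$ and $I^{-1/3}\le p\le(\log_2 I)^{-2}$. For arbitrary masks of constant density, we give a polynomial-time scheme with additive error. The algorithms are of theoretical interest and are not proposed as practical solvers.**

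***Index Terms*— Approximation scheme, capped Frobenius norm, global optimization, random sampling, tensor completion (TC), tensor ring.**

## I. Introduction

Tensor completion (TC) fits a low-rank model to the observed part of a multiway array and reads the missing entries from the fit. Least squares is the natural criterion in Gaussian noise, but a few gross errors can dominate it. Li et al. [1] therefore cap each squared residual at $\theta^2$, combine this loss with tensor ring decomposition [2], and adjust $\theta$ by the median absolute deviation (MAD). Their algorithm, CFN-RTC, performs well on images and videos. Its analysis concerns convergence to a critical point and leaves open how close to the global optimum one can get.

Global guarantees for completion usually combine two kinds of assumption [3], [4]. The mask is random, and the data are a controlled perturbation of an incoherent low-rank array. The first assumption cannot simply be dropped. Fitting with an arbitrary mask is NP-hard [5], and hardness persists for incoherent matrices under a graph coloring conjecture [6]. Yet the mask is often under the experimenter's control, while the data are not, and a robust loss is chosen precisely because the data are not trusted.

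We therefore ask whether a random mask is enough by itself, with no assumption on incoherence, conditioning, noise, or outliers. The answer is yes, in quasi-polynomial time when the observation ratio is constant. The article makes four contributions.

1) For fixed order and rank and a random mask of density $p$, we approximate the global infimum within a factor $1+\varepsilon$, plus an exponentially small term, in time $\exp(p^{-1}\,\mathrm{polylog})$. An adversary may see the mask, reveal additional entries, and then choose the data (Theorem 1).
2) For every mask of constant density, an arbitrarily small additive error per entry is attainable in polynomial time. This is a relative guarantee against all fits consistent with the MAD rule of [1] (Theorem 2).
3) Under random sampling, the error on the whole tensor is controlled by the capped norm of the noise, outside an exceptional set of entries (Theorem 3).
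4) Under the randomized exponential time hypothesis (ETH), the power of $1/p$ in Theorem 1 is optimal, already at rank one (Theorem 4).

Section II gives the background. Section III develops and analyzes the algorithm, Section IV establishes the lower bound, and Section V concludes. The proofs are in the appendices.

## II. Background

### A. Notations

Tensors have order $N\ge2$ and dimensions $I_1,\dots,I_N\ge2$. We write $Q=I_1\cdots I_N$ and $[I]=\{1,\dots,I\}$. The mask $\Omega$ is the set of observed indices, and $m_e$ is the value observed at $e\in\Omega$. The values $m_e$ and any finite cap $\theta$ are rationals of at most $B$ bits. The accuracy is $\varepsilon\in(0,1]$. The letter $C$ denotes absolute constants, which may change from line to line.

The mode-$n$ unfolding has $I_n$ rows, called slices, and $J_n=Q/I_n$ columns. When the mode is fixed we drop $n$. Then $\Omega_i\subseteq[J]$ is the set of observed columns of slice $i$, and $m_{ij}$ are the corresponding values.

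### B. Basic Operations

Let $g$ be an $N$-linear form on $\mathbb R^k$ with coefficients in $\{0,1\}$. A *model tensor* has entries

$$\mathcal X(l_1,\dots,l_N)=g(\boldsymbol y_{1,l_1},\dots,\boldsymbol y_{N,l_N}),\qquad \boldsymbol y_{n,l}\in\mathbb R^k. \tag{1}$$

The tensor ring of rank $R$ has $k=R^2$ and $g=\mathrm{tr}(\boldsymbol Y_1\cdots\boldsymbol Y_N)$. Low-rank matrices, CANDECOMP/PARAFAC models, and tensor trains are also of this form. The factors are not assumed bounded. The objective of [1] is

$$F(\mathcal X)=\sum_{e\in\Omega}\phi(m_e-x_e),\qquad \phi(r)=\min(r^2,\theta^2). \tag{2}$$

Let $F^*$ be its infimum over model tensors. The choice $\theta=\infty$ gives least squares.

The infimum need not be attained. For example, a rank-one matrix can approach $x_{11}=0$, $x_{12}=x_{21}=1$, but cannot match these values. A small additive term is thus unavoidable in any relative guarantee.

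We use the following result of real algebraic geometry.

*Lemma 1 ([7, Chs. 7 and 13]):* A family of $\mu\ge2$ real polynomials of degree at most $d$ in $D$ variables takes at most $(C\mu d)^D$ sign vectors in $\{-,0,+\}^\mu$. If the coefficients are $b$-bit integers, all these sign vectors can be listed in time $b^{O(1)}(\mu d)^{O(D)}$, each with a point realizing it. The coordinates of each point are given as rational functions of one real algebraic number.

### C. Related Work

With full observation, relative-error schemes are known for tensors in the Frobenius norm [8], [9], and for matrices in the entrywise $\ell_q$ losses with $0<q<2$ [10] and $q=0$ [11].

With missing entries, the closest result is that of Razenshteyn, Song, and Woodruff [12]. Their least-squares scheme takes time exponential in the rank of the mask, and a dense random mask has nearly full rank. Other guarantees for masked matrices have additive error and allow a larger rank [13], [14]. Kelner et al. [15] complete most rows and columns of a low-rank matrix without incoherence, very efficiently, but do not approximate the optimal fit to arbitrary data within $1+\varepsilon$. We know of no earlier subexponential scheme for that task on dense random masks, even for least squares.

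Several of our tools have precedents. Reduction to a small polynomial system, and replacement of one mode at a time, come from [12] and [8]. Sensitivity sampling is due to [16], and its bound by repeated peeling to [17]. Sampling without seeing the responses follows active regression [18], and the selection rule (8) is a min-max median of means [19]. Sign patterns were counted for matrix completion in [20]. Theorems 2 and 4 parallel results on dense and moderately sparse constraint satisfaction [11], [21], [22].

The main new ingredient is Lemma 3. Under a random mask, one small sampling distribution serves all but a few slices, whatever the other factors are.

## III. Proposed Algorithm

### A. Algorithm Development

The model has $k(I_1+\cdots+I_N)$ unknowns, too many for Lemma 1. We show that some nearly optimal tensor can be decoded from far fewer.

We first discretize the loss. Put $\eta=1/\lceil1000N/\varepsilon\rceil$. For a floor $0<\tau<\theta<\infty$, let $\tau_\ell=\tau(1+\eta)^\ell$ for $0\le\ell\le L$, where $L$ is the first index with $\tau_L\ge\theta$. Define $\psi(r)=\phi(\tau_\ell)$ for the least $\ell$ with $|r|\le\tau_\ell$, and $\psi(r)=\theta^2$ if there is none. Let $F_\psi$ be (2) with $\psi$ in place of $\phi$. It takes finitely many values, so it attains its minimum.

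*Lemma 2:* Let $\phi_\tau(r)=\phi(\max(|r|,\tau))$. Then $\phi\le\phi_\tau\le\psi\le(1+\eta)^2\phi_\tau$. For all real $a,b$,

$$|\psi(a+b)-\psi(a)|\le4\eta\,\psi(a)+(2/\eta)\,\psi(b), \tag{3a}$$

$$\psi(a+b)\le3\psi(a)+3\psi(b), \tag{3b}$$

$$\psi(a)\le2k^2\psi(b)\quad\text{if } |a|\le k|b|. \tag{3c}$$

See Appendix A for the proof.

Now fix all modes but one. By multilinearity, column $j$ of the unfolding has a *design vector* $\boldsymbol z_j\in\mathbb R^k$ such that $F_\psi=\sum_if_i(\boldsymbol y_i)$, where

$$f_i(\boldsymbol x)=\sum_{j\in\Omega_i}\psi(m_{ij}-\boldsymbol z_j^T\boldsymbol x). \tag{4}$$

We want to solve these regressions from one small set of columns. There are two obstacles. Each slice sees a different part of the design, and the optimal design depends on the mask. The following property addresses both.

*Definition 1:* A mask is *$\Gamma$-spread* if, for every mode and every $\boldsymbol z_1,\dots,\boldsymbol z_J\in\mathbb R^k$, there are $E\subseteq[I]$ and $q_1,\dots,q_J\in[0,1]$ with $|E|+\sum_jq_j\le\Gamma$ such that

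$$q_j\cdot\big|\{j'\in\Omega_i:\ |\boldsymbol z_j^T\boldsymbol x|\le k|\boldsymbol z_{j'}^T\boldsymbol x|\}\big|\ge1 \tag{5}$$

for all $i\notin E$, $j\in\Omega_i$, and $\boldsymbol x\in\mathbb R^k$.

Taking $q_j=1$ shows that every mask is $Q$-spread, so we may assume $1\le\Gamma\le Q$.

*Lemma 3:*

1) Let $\Omega^0$ contain each index independently with probability $p$. With probability at least $1-1/Q$, every $\Omega\supseteq\Omega^0$ is $\Gamma$-spread with $\Gamma=Ck^2p^{-1}\log^2Q$.
2) A mask whose unfoldings each have at most $\nu$ distinct rows is $\Gamma$-spread with $\Gamma=C\nu k\log Q$.

Appendix B contains the proof. The second part covers periodic stripes.

We next define a decoder for one mode. It receives a set $S\subseteq[J]$, an odd number $H$ of nonnegative weight vectors $\boldsymbol w^1,\dots,\boldsymbol w^H$ supported on $S$, and the vectors $(\boldsymbol z_j)_{j\in S}$. For slice $i$ it forms

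$$f_i^h(\boldsymbol x)=\sum_{j\in\Omega_i\cap S}w_j^h\,\psi(m_{ij}-\boldsymbol z_j^T\boldsymbol x). \tag{6}$$

A *candidate* is the solution of a nonsingular system of $k$ equations chosen from

$$\boldsymbol z_j^T\boldsymbol x=m_{ij}\pm\tau_\ell\quad(j\in\Omega_i\cap S,\ 0\le\ell\le L),\qquad x_a=0\quad(a\in[k]). \tag{7}$$

The decoder returns

$$\hat{\boldsymbol y}_i=\arg\min_{\boldsymbol x}\max_{\boldsymbol x'}\ \mathrm{Med}_{h\in[H]}\big(f_i^h(\boldsymbol x)-f_i^h(\boldsymbol x')\big). \tag{8}$$

Here $\boldsymbol x$ and $\boldsymbol x'$ range over the candidates, and ties are broken by a fixed ordering of the systems.

*Lemma 4:* Suppose the mask is $\Gamma$-spread. There are integers

$$H=O(\log Q),\qquad s=O\big(k^3\eta^{-4}\,\Gamma\log^2(LQ)\big) \tag{9}$$

with the following property. For every mode, design, and data, there exist $E$, $S$, and $H$ weight vectors with entries in $\{0,\dots,Q\}$ such that $|E|\le\Gamma$, $|S|\le s$, and

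$$f_i(\hat{\boldsymbol y}_i)\le(1+300\eta)\min_{\boldsymbol x}f_i(\boldsymbol x)\qquad\text{for all } i\notin E.$$

This is proved in Appendix C.

A *skeleton* specifies, for every mode $n$, a set $E_n$ of at most $\Gamma$ slices, a set $S_n$ of at most $s$ columns, and $H$ weight vectors in $\{0,\dots,Q+s\}^{S_n}$. Its real parameter $\boldsymbol\xi$ consists of a vector $\boldsymbol z_{n,j}$ for each $j\in S_n$ and a factor $\boldsymbol y_{n,i}$ for each $i\in E_n$. Decoding all remaining factors by (8) gives a model tensor $\mathcal X(\boldsymbol\xi)$. The vectors $\boldsymbol z_{n,j}$ are free variables and need not agree with the decoded factors.

By Cramer's rule, a system $c$ chosen from (7) has the solution $\boldsymbol a_c/d_c$ when $d_c\ne0$. Both $\boldsymbol a_c$ and $d_c$ are polynomial in $\boldsymbol\xi$, of degree at most $k$. To a slice in $E_n$ we assign a single system, with $\boldsymbol a_c=\boldsymbol y_{n,i}$ and $d_c=1$. Consider the polynomials

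$$d_c,\qquad \boldsymbol z_{n,j}^T\boldsymbol a_c-(m_{ij}\pm\tau_\ell)\,d_c, \tag{10a}$$

$$g(\boldsymbol a_{c_1},\dots,\boldsymbol a_{c_N})-(m_e\pm\tau_\ell)\,d_{c_1}\cdots d_{c_N}. \tag{10b}$$

In (10a), $c$ ranges over the systems of each decoded slice $i$, and $j\in\Omega_i\cap S_n$. In (10b), $e$ ranges over $\Omega$, and $c_n$ over the systems of the mode-$n$ slice through $e$.

The signs of (10a) determine which candidates exist and the values of (6) at them. They therefore determine the choices in (8). Together with the signs of (10b), they determine $F_\psi(\mathcal X(\boldsymbol\xi))$. One point per sign vector is thus sufficient.

---

**Algorithm 1** Skeleton search

**Input:** Observed entries, $g$, $\theta$, and parameters $\eta,\tau,\Gamma,s,H$

**for** each skeleton **do**

1) Form the polynomials (10).
2) List their sign vectors, each with a point $\boldsymbol\xi$, by Lemma 1.
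3) Read $F_\psi(\mathcal X(\boldsymbol\xi))$ from each sign vector, and keep the best point found so far.

**end for**

**Output:** The factors of the best $\mathcal X(\boldsymbol\xi)$, rounded to rationals so that no tensor entry moves by more than $\eta\tau$

---

We denote the output tensor by $\hat{\mathcal X}$.

### B. Comparison With CFN-RTC

Both methods exploit the fact that (2) splits into regressions once all modes but one are fixed. CFN-RTC uses the splitting to descend from its current iterate. This is fast, but a critical point can be arbitrarily poor. If every datum is $1$, every entry of the iterate is $-1$, and $\theta\le1$, then all observations are treated as outliers and the iterate does not move. Its loss is $\theta^2|\Omega|$, whereas $F^*=0$.

Here the splitting is applied, in the analysis only, to a global minimizer of $F_\psi$. One sweep through the modes compresses that minimizer into a description short enough to search for.

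### C. Performance Analysis

Let $\lambda=\log(kQB/\varepsilon)$. The main result is as follows.

*Theorem 1:* Let $\Omega^0$ contain each index independently with probability $p$. With probability at least $1-1/Q$, the following holds simultaneously for all $\Omega\supseteq\Omega^0$, all data, and all $\theta\in(0,\infty]$. With the parameters of Appendix D, Algorithm 1 returns a model tensor satisfying

$$F(\hat{\mathcal X})\le(1+\varepsilon)F^*+2^{-B} \tag{11}$$

in time $\exp(Ck^7N^6\varepsilon^{-4}\lambda^6/p)$.

More generally, given any $\Gamma$-spread mask and $\Gamma$, it attains (11) in time $\exp(Ck^5N^6\varepsilon^{-4}\lambda^4\Gamma)$.

Appendix D gives the proof. The rank is not enlarged. The time remains quasi-polynomial even when $k$, $1/\varepsilon$, and $1/p$ grow polylogarithmically.

A finite cap also permits an additive guarantee for every mask.

*Theorem 2:* Fix $N$, $k$, $\varepsilon$, and $p>0$. For every mask with $|\Omega|\ge pQ$, all data, and every finite $\theta$, Algorithm 1 with the parameters of Appendix E runs in time polynomial in $Q$ and $B$, and

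$$F(\hat{\mathcal X})\le F^*+\varepsilon\theta^2|\Omega|. \tag{12}$$

Moreover, let $\zeta\ge1$, and let $\mathcal X'$ be any model tensor whose vector $\boldsymbol r$ of observed residuals satisfies

$$\theta\le1.4826\,\zeta\,\mathrm{Med}\big(|\boldsymbol r-\mathrm{Med}(\boldsymbol r)|\big). \tag{13}$$

Then $F(\hat{\mathcal X})\le(1+18\zeta^2\varepsilon)F(\mathcal X')$.

The argument is in Appendix E. In [1], every iterate satisfies (13) with the cap computed from it. When a global minimizer satisfies (13), Theorem 2 is a polynomial-time relative-error scheme.

We next turn to the missing entries. If $\mathcal X^\circ$ is the true tensor, then $F(\mathcal X^\circ)$ is the squared capped norm of the observed noise, including outliers.

*Theorem 3:* In the random setting of Theorem 1, the following holds with probability at least $1-2/Q$. For all data and every model tensor $\mathcal X^\circ$, there is a set $U$ of at most $Ckp^{-1}(I_1+\cdots+I_N)\log Q$ indices such that

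$$\sum_{e\notin U}\phi(\hat x_e-x^\circ_e)\le\frac{12F(\mathcal X^\circ)+2^{2-B}}{p}. \tag{14}$$

The sum includes the unobserved indices.

See Appendix F. Some exceptional set is necessary without incoherence, because a tensor with one nonzero entry may be observed as zero.

### D. Complexity Analysis

With the parameters of Theorem 1, we have $\log L=O(\lambda)$ and

$$\Gamma\le s=O(k^3N^4\varepsilon^{-4}\lambda^2\Gamma).$$

The number of skeletons is $\exp(O(NsH\lambda))$.

Each slice has at most $(2(L+1)Q+k)^k$ systems. Hence (10) consists of $\exp(O(Nk\lambda))$ polynomials. They have degree at most $Nk$ in at most $2Nks$ variables. After clearing denominators, their coefficients have $\mathrm{poly}(N,k,B,L)$ bits.

By Lemma 1, one skeleton costs $\exp(O(N^2k^2s\lambda))$. The final rounding approximates rational functions of one algebraic number. It takes time polynomial in their description length and $\log(1/\eta\tau)$, so it fits within the same bound.

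The total is $\exp(O(N^2k^2s\lambda^2))$, which is the second time bound in Theorem 1. Lemma 3 then gives the first. For $p\le1/\max_nI_n$, this offers no gain over applying Lemma 1 to all the factors.

## IV. Hardness Results

The randomized ETH asserts that 3-SAT has no bounded-error algorithm running in time subexponential in the number of variables. Probabilistically checkable proofs of nearly linear size have the following consequence.

*Lemma 5 ([23], [24]; see [22]):* There is $\varepsilon_0>0$ for which it is NP-hard to find a cut of at least $1-\varepsilon_0$ times the maximum size in a simple graph. Under the randomized ETH, for every $\delta>0$, no bounded-error algorithm does so on $v$-vertex graphs in time $O(2^{v^{1-\delta}})$.

*Theorem 4:* There are constants $\varepsilon>0$ and $B$ for which the following holds for every fixed $N\ge2$. Take rank $R=1$, cap $\theta=1$, equal side lengths $I$, and data in $\{-1,0,1\}$.

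1) Let $p=1/v$, and let $I=I(v)$ be computable in time polynomial in $v$, with $v^3\le I\le2^{\sqrt v}$ for large $v$. Assume the randomized ETH and fix $\delta>0$. No algorithm running in time $\mathrm{poly}(I)\,2^{p^{-1+\delta}}$ attains (11) for all data with probability at least $3/4$ over the random mask.
2) For arbitrary masks, attaining (11) is NP-hard, even when a $1-o(1)$ fraction of the entries is observed.

The reduction is given in Appendix G. By the first part, the power of $1/p$ in Theorem 1 cannot be lowered, and polynomial time is impossible at $p\approx(\log_2I)^{-2}$. By the second, density alone cannot replace randomness in Theorem 1 unless NP has quasi-polynomial algorithms.

## V. Conclusion

At fixed order and rank, the capped Frobenius completion problem on a random mask of density $p$ can be solved to near-global optimality for arbitrary data in time $\exp(p^{-1}\,\mathrm{polylog})$. The power of $1/p$ is optimal under the randomized ETH. We have not obtained polynomial time for the relative guarantee (11) at constant $p$, and our lower bound does not exclude it. The exponents are too large for practical use, so no experiments are reported.

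## Appendix A: Proof of Lemma 2

The function $\phi_\tau$ is even and nondecreasing in $|r|$, and $\phi_\tau(r)/r^2$ is nonincreasing for $r>0$. Hence $\phi_\tau(cr)\le c^2\phi_\tau(r)$ for $c\ge1$. This gives the stated bounds on $\psi$, as well as (3c).

The same two monotonicity properties make $\sqrt{\phi_\tau}$ subadditive. Therefore

$$\psi(a+b)\le(1+\eta)^2\big(\sqrt{\psi(a)}+\sqrt{\psi(b)}\big)^2,$$

which implies (3b). Using $2\sqrt{\psi(a)\psi(b)}\le\eta\psi(a)+\psi(b)/\eta$, we also obtain

$$\psi(a+b)\le(1+\eta)^3\big(\psi(a)+\psi(b)/\eta\big)\le(1+4\eta)\psi(a)+(2/\eta)\psi(b).$$

This is (3a) when $\psi(a+b)\ge\psi(a)$. Otherwise, apply it to $a+b$ and $-b$, and use $\psi(a+b)\le\psi(a)$. ∎

## Appendix B: Proof of Lemma 3

Fix one unfolding.

*Step 1: An event that does not involve the design.* A *pattern of size $(a,b)$* is a set

$$P=\{(i,j)\in V\times W:\ |\boldsymbol z_j^T\boldsymbol x_i|\ge c_i\},$$

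where $|V|=a\ge1$, $|W|=b\ge1$, the vectors are arbitrary, and $c_i\ge0$.

Given $V$ and $W$, the set is determined by the signs of at most $2Q$ quadratics $\boldsymbol z_j^T\boldsymbol x_i\pm c_i$ in at most $2k(a+b)$ variables. There are at most $Q^{a+b}$ choices of $(V,W)$. By Lemma 1, the number of patterns of size $(a,b)$ is at most $\exp(C_0k(a+b)\log Q)$ for an absolute constant $C_0$.

For a fixed $P$, the Chernoff bound gives $\Pr(|P\cap\Omega^0|<p|P|/2)\le e^{-p|P|/8}$. Put $\Lambda=8(C_0k+2)\log Q$. There are at most $Q$ sizes $(a,b)$, each with $a+b\ge2$. A union bound shows that, except with probability $Q^{-3}$, every pattern satisfies

$$p|P|\ge\Lambda(a+b)\ \Longrightarrow\ |P\cap\Omega^0|\ge p|P|/2. \tag{15}$$

Since $N\le Q$, this holds in all modes with probability at least $1-1/Q$. The rest of the proof is deterministic.

*Step 2: Peeling the design.* Given $\boldsymbol z_1,\dots,\boldsymbol z_J$, partition $[J]$ into layers $A_1,A_2,\dots$ as follows. Among the remaining vectors, choose a basis of their span with maximum volume, and remove its indices as the next layer. If all remaining vectors vanish, remove any single index. Each layer has between $1$ and $k$ elements.

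By Cramer's rule and maximality, every vector in $A_t$ or a later layer is a combination of the vectors in $A_t$ with coefficients in $[-1,1]$. Consequently, for $j\in A_{t'}$ and every $\boldsymbol x$,

$$\text{each of } A_1,\dots,A_{t'}\text{ contains some } j' \text{ with } |\boldsymbol z_j^T\boldsymbol x|\le k|\boldsymbol z_{j'}^T\boldsymbol x|. \tag{16}$$

*Step 3: Exceptional slices.* Let $t_0=\lceil2\Lambda/p\rceil$. The *scales* are the numbers $t_0,2t_0,4t_0,\dots$ that do not exceed the number of layers. Call slice $i$ *bad at scale $t$* if, for some $\boldsymbol x_i$ and $c_i\ge0$, the set

$$P_i=\{j\in A_1\cup\cdots\cup A_t:\ |\boldsymbol z_j^T\boldsymbol x_i|\ge c_i\}$$

has $|P_i|\ge t$ and $|P_i\cap\Omega_i^0|<pt/2$.

Suppose $a\ge2k\Lambda/p$ slices are bad at scale $t$. Their sets $P_i$ form a pattern $P$ with $b\le kt$, and

$$p|P|\ge\tfrac12pta+\tfrac12pta\ge\Lambda a+\Lambda kt.$$

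Then (15) gives $|P\cap\Omega^0|\ge pta/2$, which contradicts badness.

Let $E$ be the set of slices that are bad at some scale. There are at most $1+\log_2Q$ scales, so $|E|\le Ck^2p^{-1}\log^2Q$.

*Step 4: The numbers $q_j$.* For $j\in A_{t'}$, set $q_j=1$ if $t'<t_0$, and $q_j=4/(pt')\le1$ otherwise. Then

$$\sum_jq_j\le kt_0+4kp^{-1}(1+\log Q)\le Ck^2p^{-1}\log Q.$$

If $t'<t_0$, then (5) holds because $j'=j$ is counted. Otherwise, take the scale $t$ with $t'/2<t\le t'$, and form $P_i$ with $\boldsymbol x_i=\boldsymbol x$ and $c_i=|\boldsymbol z_j^T\boldsymbol x|/k$. By (16), $|P_i|\ge t$. For $i\notin E$, it follows that

$$|P_i\cap\Omega_i|\ge|P_i\cap\Omega_i^0|\ge pt/2\ge1/q_j.$$

This proves the first part.

For the second part, peel each of the at most $\nu$ distinct sets $\Omega_i$ separately, and assign $1/t'$ to the indices in its layer $t'$. Let $q_j$ be the largest value assigned to $j$, or zero if there is none. Take $E=\emptyset$. Then (16) gives (5), and $\sum_jq_j\le\nu k(1+\log Q)$. ∎

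## Appendix C: Proof of Lemma 4

Take $E$ and $(q_j)$ from Definition 1. By (3c) and (5), for $i\notin E$, $j\in\Omega_i$, and all $\boldsymbol x$,

$$\psi(\boldsymbol z_j^T\boldsymbol x)\le2k^2q_j\sum_{j'\in\Omega_i}\psi(\boldsymbol z_{j'}^T\boldsymbol x). \tag{17}$$

Let $K=Ck^3\eta^{-4}\log(LQ)$. Let $\pi_j$ be the smallest of $1,\frac12,\frac14,\dots$ that is at least $\min(1,Kq_j+1/J)$. Independently for each $j$, set $w_j=1/\pi_j$ with probability $\pi_j$, and $w_j=0$ otherwise. The weights are integers of size at most $J$, with mean one. Their support has expected size at most $2(K\Gamma+1)$.

*Step 1: One weight vector.* Fix $i\notin E$. We may assume $\Omega_i\ne\emptyset$. Write $f=f_i$, let $\tilde f$ be its weighted version, and let $\boldsymbol x^*$ minimize $f$, with value $f^*$. We claim that, with probability at least $3/4$,

$$\big|\tilde f(\boldsymbol x)-\tilde f(\boldsymbol x^*)-f(\boldsymbol x)+f^*\big|\le37\eta f(\boldsymbol x)\quad\text{for all }\boldsymbol x. \tag{18}$$

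All sums below run over $\Omega_i$. Put

$$r_j=m_{ij}-\boldsymbol z_j^T\boldsymbol x^*,\qquad \delta_j=\boldsymbol z_j^T(\boldsymbol x^*-\boldsymbol x),\qquad u_j=\psi(r_j+\delta_j)-\psi(r_j).$$

The left side of (18) is $|\sum_j(w_j-1)u_j|$. Let $u_j'$ be $u_j$ clipped to the interval with endpoints $\pm(2/\eta)\psi(\delta_j)$. By (3a), $|u_j-u_j'|\le4\eta\psi(r_j)$.

By Markov's inequality, $\sum_jw_j\psi(r_j)\le8f^*$ with probability at least $7/8$. On that event, for all $\boldsymbol x$,

$$\Big|\sum_j(w_j-1)(u_j-u'_j)\Big|\le36\eta f^*\le36\eta f(\boldsymbol x). \tag{19}$$

Now fix $\boldsymbol x$. By (3b), $\sum_j\psi(\delta_j)\le3f(\boldsymbol x)+3f^*\le6f(\boldsymbol x)$. Hence $\sum_j|u_j'|\le12f(\boldsymbol x)/\eta$.

In $\sum_j(w_j-1)u'_j$, the terms with $\pi_j=1$ vanish. The others have $\pi_j\ge Kq_j$, so (17) bounds their absolute values by

$$|u_j'|/\pi_j\le\beta:=\frac{24k^2f(\boldsymbol x)}{\eta K}.$$

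The total variance is at most $\beta\sum_j|u_j'|\le12\beta f(\boldsymbol x)/\eta$. Bernstein's inequality yields

$$\Pr\Big(\Big|\sum_j(w_j-1)u_j'\Big|>\eta f(\boldsymbol x)\Big)\le2\exp\Big(-\frac{\eta^4K}{600k^2}\Big).$$

The numbers $u'_j$ and $f(\boldsymbol x)$ depend on $\boldsymbol x$ only through the signs of the affine functions $r_j+\delta_j\pm\tau_\ell$ and $\delta_j\pm\tau_\ell$. By Lemma 1, there are at most $(CLQ)^k$ cases. If the constant in $K$ is large enough, the union bound over these cases is at most $1/8$. Together with (19), this proves (18).

*Step 2: All slices at once.* Draw $H$ independent weight vectors, where $H$ is the least odd integer exceeding $8\log(4Q)$. By Hoeffding's inequality and a union bound, with probability at least $3/4$, every slice $i\notin E$ satisfies (18) for a majority of them.

Let $S$ be the union of their supports. With probability at least $1/2$, we have $|S|\le s:=\lceil4H(K\Gamma+1)\rceil$. Fix an outcome with both properties.

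*Step 3: A good candidate exists.* Fix $i\notin E$ and an index $h$ satisfying (18). Let $\boldsymbol x$ minimize $f_i^h$. For each equation in (7), impose the weak inequalities that $\boldsymbol x$ satisfies.

The resulting polyhedron is nonempty and lies in an orthant. It therefore has a vertex $\boldsymbol x^\circ$, which is a candidate. Every inequality $|m_{ij}-\boldsymbol z_j^T\boldsymbol x|\le\tau_\ell$ with $j\in\Omega_i\cap S$ that holds at $\boldsymbol x$ also holds at $\boldsymbol x^\circ$. Thus $\boldsymbol x^\circ$ minimizes $f_i^h$ as well. With $\gamma=37\eta<1/10$, (18) gives $f(\boldsymbol x^\circ)\le f^*/(1-\gamma)$.

*Step 4: The decoder selects a good candidate.* Let $\Delta(\boldsymbol x,\boldsymbol x')$ be the median in (8). Since a majority of the weight vectors satisfy (18),

$$|\Delta(\boldsymbol x,\boldsymbol x')-f(\boldsymbol x)+f(\boldsymbol x')|\le\gamma\big(f(\boldsymbol x)+f(\boldsymbol x')\big).$$

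By the definition of $\hat{\boldsymbol y}_i$,

$$\begin{aligned}(1-\gamma)f(\hat{\boldsymbol y}_i)-(1+\gamma)f(\boldsymbol x^\circ)&\le\Delta(\hat{\boldsymbol y}_i,\boldsymbol x^\circ)\le\max_{\boldsymbol x'}\Delta(\boldsymbol x^\circ,\boldsymbol x')\\&\le(1+\gamma)f(\boldsymbol x^\circ)-(1-\gamma)f^*.\end{aligned}$$

Therefore

$$f(\hat{\boldsymbol y}_i)\le\Big(\frac{2(1+\gamma)}{(1-\gamma)^2}-1\Big)f^*\le(1+8\gamma)f^*\le(1+300\eta)f^*.\qquad∎$$

## Appendix D: Proof of Theorem 1

By Lemma 3, it suffices to treat a $\Gamma$-spread mask. First let $\theta$ be finite. Take $\tau=2^{-B}/(2Q)$, and take $H$ and $s$ from Lemma 4.

Start from factors that minimize $F_\psi$. For $n=1,\dots,N$ in turn, do the following.

1) Compute the design of mode $n$ from the current factors of the other modes.
2) Apply Lemma 4 to obtain $E_n$, $S_n$, and the weights. This is legitimate because Definition 1 covers every design.
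3) Record the design vectors indexed by $S_n$ and the factors indexed by $E_n$.
4) Replace every other factor of mode $n$ by its decoded value.

Each round multiplies $F_\psi$ by at most $1+300\eta$. Mode $n$ is not changed after round $n$. The final tensor is therefore $\mathcal X(\boldsymbol\xi)$ for the recorded skeleton and parameter. Algorithm 1 visits this skeleton and a point with the same sign vector. Before rounding, its best tensor thus has

$$F_\psi\le(1+300\eta)^N\min F_\psi.$$

By Lemma 2, $\min F_\psi\le(1+\eta)^2(F^*+Q\tau^2)$.

Rounding changes a residual $r$ into some $r'$ with $|r'|\le(1+\eta)\max(|r|,\tau)$, so $\phi(r')\le(1+\eta)^2\psi(r)$. Altogether,

$$F(\hat{\mathcal X})\le(1+300\eta)^N(1+\eta)^4(F^*+Q\tau^2)\le e^{302N\eta}(F^*+Q\tau^2).$$

Since $e^{302N\eta}\le1+\varepsilon$ and $2Q\tau^2\le2^{-B}$, this is (11). The running time was bounded in Section III-D.

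For $\theta=\infty$, run the algorithm with an integer cap $\theta'$ of $O(B+\log Q)$ bits such that $\theta'^2>2\sum_{e\in\Omega}m_e^2+1$. Comparison with the zero tensor shows that the output has capped loss below $\theta'^2$. No residual reaches the cap, so the capped and uncapped losses of the output coincide. The capped infimum is at most the uncapped one, and (11) follows. ∎

## Appendix E: Proof of Theorem 2

Take $\tau=\eta\theta$ and $H=1$, and allow no exceptional slices. Then $L$ depends only on $\eta$, and Lemma 2 gives $0\le\psi-\phi\le3\eta\theta^2$. By the vertex argument in Step 3 of Appendix C, rule (8) now returns a minimizer of $f_i^1$ over $\mathbb R^k$.

Fix a mode and a design. Draw $s$ columns uniformly with replacement, and let the weights be their multiplicities. Then

$$f_i(\hat{\boldsymbol y}_i)-\min f_i\le2\sup_{\boldsymbol x}\big|(J/s)f_i^1(\boldsymbol x)-f_i(\boldsymbol x)\big|.$$

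Let $n_i$ be the number of draws that fall in $\Omega_i$, so that $\mathbb En_i=s|\Omega_i|/J$. As $\boldsymbol x$ varies, the vector of sampled losses takes at most $\Pi=(CLs)^k$ values. Each has Euclidean norm at most $\theta^2\sqrt{n_i}$. Symmetrization and Massart's finite-class bound give

$$\mathbb E\sup_{\boldsymbol x}\big|(J/s)f_i^1-f_i\big|\le\frac{2J\theta^2}{s}\,\mathbb E\sqrt{2n_i\log(2\Pi)}\le2\theta^2\sqrt{\frac{2J|\Omega_i|\log(2\Pi)}{s}}.$$

Sum over $i$ and apply the Cauchy–Schwarz inequality. The expected total excess is at most

$$4\theta^2|\Omega|\sqrt{2\log(2\Pi)/(ps)}.$$

For $s=\lceil Ck\eta^{-2}p^{-1}\log(k/(\eta p))\rceil$, this is at most $\eta\theta^2|\Omega|$, and some sample attains the bound.

The sweep of Appendix D therefore adds at most $N\eta\theta^2|\Omega|$. Discretization and rounding each add at most $3\eta\theta^2|\Omega|$. This proves (12). Since $s$ and $L$ are constants, there are polynomially many skeletons, each with polynomially many polynomials in a constant number of variables. By Lemma 1, the running time is polynomial.

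Finally, let $2a$ be the MAD of $\boldsymbol r$. Suppose more than half of the residuals had $|r_e|<a$. Then $|\mathrm{Med}(\boldsymbol r)|<a$, and more than half of the deviations from the median would be below $2a$. This is impossible. By (13), at least half of the residuals therefore have $|r_e|\ge a\ge\theta/(3\zeta)$. Hence $\theta^2|\Omega|\le18\zeta^2F(\mathcal X')$. Substituting this and $F^*\le F(\mathcal X')$ into (12) completes the proof. ∎

## Appendix F: Proof of Theorem 3

Consider the sets $A=\{e:|x_e-x_e^\circ|>c\}$, where $\mathcal X$ and $\mathcal X^\circ$ are model tensors and $c\ge0$. They are determined by the signs of $2Q$ polynomials of degree $N$ in $2k\sum_nI_n+1$ variables. By Lemma 1, there are at most $\exp(Ck\sum_nI_n\log Q)$ such sets.

Let $u=\lceil Ckp^{-1}\sum_nI_n\log Q\rceil$ with a large enough constant. By the Chernoff bound, with probability at least $1-1/Q$, every such set with $|A|>u$ satisfies $|A|\le(2/p)|A\cap\Omega^0|$. Assume this event and that of Theorem 1.

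Let $U$ index the $\min(u,Q)$ largest values of $|\hat x_e-x^\circ_e|$, and let $A_c=\{e:|\hat x_e-x_e^\circ|>c\}$. If $|A_c|\le u$, then $A_c\subseteq U$. Hence $|A_c\setminus U|\le(2/p)|A_c\cap\Omega|$ for every $c$. Integrating against $2c\,dc$ over $(0,\theta)$ gives

$$\sum_{e\notin U}\phi(\hat x_e-x^\circ_e)\le\frac2p\sum_{e\in\Omega}\phi(\hat x_e-x_e^\circ)\le\frac4p\big(F(\hat{\mathcal X})+F(\mathcal X^\circ)\big).$$

The last step uses the subadditivity of $\sqrt\phi$. By (11), $F(\hat{\mathcal X})\le2F(\mathcal X^\circ)+2^{-B}$, and (14) follows. ∎

## Appendix G: Proof of Theorem 4

Take a simple graph on $[v]$ with at least one edge. Let $c^*$ be the size of a maximum cut and $u^*$ the number of edges it leaves uncut. Then $u^*\le c^*$.

Draw the mask, and consider the $I\times I$ matrix obtained by setting $l_3=\cdots=l_N=1$. Say that column $j$ *represents* $\{a,b\}\subseteq[v]$ if its observed entries among the first $v$ rows are exactly those in rows $a$ and $b$. This has probability $p^2(1-p)^{v-2}\ge1/(ev^2)$. Since $I\ge v^3$, every edge has a representing column with probability at least $1-v^2e^{-v/e}$. Distinct edges have distinct representing columns.

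For each edge $\{a,b\}$ with $a<b$, choose one such column $j$, and put $m_{aj}=1$ and $m_{bj}=-1$. Set all other observed entries of the tensor to zero.

*From cuts to tensors.* Encode a maximum cut by $\alpha_a\in\{-1,1\}$ for $a\le v$, and let $\alpha_a=0$ for $a>v$. Put $\beta_j=\alpha_a$ for the column chosen for $\{a,b\}$, and $\beta_j=0$ for all other columns. In the remaining modes, use the indicator of index $1$.

This rank-one tensor fits every observation except one per uncut edge, and each such observation costs $1$. Hence $F^*\le u^*$.

*From tensors to cuts.* Any rank-one tensor restricts to a matrix $(\alpha_a\beta_j)$. Split the vertices according to whether $\alpha_a\ge0$. If an edge $\{a,b\}$ is uncut, its column has $x_{aj}x_{bj}\ge0$. Then $x_{aj}\le0$ or $x_{bj}\ge0$, so the column costs at least $1$.

An output satisfying (11) thus yields a cut of size at least

$$c^*-\varepsilon u^*-2^{-B}\ge(1-\varepsilon-2^{-B})c^*.$$

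Choose $\varepsilon$ and $B$ with $\varepsilon+2^{-B}\le\varepsilon_0$.

The instance is built in time $\mathrm{poly}(I)=2^{O(\sqrt v)}$. An algorithm as in the first part would therefore find a $(1-\varepsilon_0)$-approximate cut in time $2^{O(\sqrt v)+v^{1-\delta}}$, with probability at least $2/3$ for large $v$. This contradicts Lemma 5.

For the second part, take $I=v^3$ and assign one column to each edge. In that column, hide the $v-2$ entries of the first $v$ rows that are not endpoints of the edge, and observe everything else. At most $v^3$ of at least $v^6$ entries are missing, and the same reduction applies. ∎
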